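# Multilevel Secret Sharing at Finite Blocklength: The Price of Reliability under Sliding Security

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $(L,s)$ multilevel secret sharing, each source $X_\alpha$ ($s\le\alpha\le L$) must be recoverable from any $\alpha$ of $L$ shares and hidden from any $\alpha-s$ of them. The problem has been studied in the limit of long sources. We ask how large the shares must be when the sources are short. Take independent uniform $n$-bit sources, decoding error $\epsilon$ and leakage $\delta$, with $0\le\epsilon\le\delta\le1/100$. We show that the optimal size of the largest share is, up to absolute constant factors,

$$1+n\Big(\frac L{s^2}+\log\frac Ls\Big)+\frac L{s^2}\min\Big\{s,\log\frac1\epsilon\Big\}.$$

Thus reliability itself consumes storage, although the shares are read without noise. For $s=\lceil\sqrt L\rceil$, one-bit sources need $\Theta(\sqrt L)$ bits per share at zero error. Yet $\Theta(\log L)$ bits suffice when $\epsilon=\delta=1/L$, and $\Theta(\log L)$ bits per unit of source length suffice at zero error for long sources. For decoders that may abstain but never give a wrong answer, we also find the leading constant, which is 2, in an asymptotic regime where the reliability term dominates.

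## I. Introduction

Symmetric multilevel diversity coding (SMDC) stores $L$ independent sources in $L$ shares so that any $\alpha$ shares determine the first $\alpha$ sources [1]. Coding the sources separately attains the whole rate region [2]. This remains true under a common secrecy threshold [3], but it can fail when each source has its own threshold [4].

Guo, Guo, Xu, Li, Jin and Yeung [5] introduced *sliding* security, in which $X_\alpha$ is hidden from any $\alpha-s$ shares. They call the problem with sources $X_s,\dots,X_L$ the $(L,s)$ *multilevel secret sharing* problem. They showed that for $2\le s<L$ it pays to use one source as the key of the next. Their schemes cut the sources into many pieces and require long blocks. Related work on several secrets with different thresholds [6], [7] also measures rates.

Short secrets are better understood when there is only one. Perfect ramp schemes with gap $s$ need $\log(L/s)-O(1)$ bits per share [8], [9]. Algebraic geometry codes give constant-size shares when $s$ is proportional to $L$ [10]. Small error and leakage allow binary shares for any constant relative gap [11]. The benefit of long secrets for other access structures is studied in [12].

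We ask what sliding security costs at a fixed blocklength. The sliding constraint contains about $L/s$ disjoint windows, and in each of them a source passes from hidden to known. For one-bit sources, entropy arguments charge $1/s$ bits per window. Together with the single-secret bounds, they give $\Omega(L/s^2+\log(L/s))$, and we know of no stronger lower bound. We show that the true charge per window depends on the decoding error, and that at zero error it is a constant number of bits.

Our results, all for independent uniform $n$-bit sources, are the following.

1. With zero error and perfect secrecy, the optimal share size is $\Theta(L/s+n\rho)$, where $\rho=L/s^2+\log(L/s)$ (Theorem 1).
2. For all $0\le\epsilon\le\delta\le1/100$, the optimal share size has the order given in the abstract (Theorem 2). This separates zero error from small error, and short blocks from long blocks, by an exponential gap.
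3. Suppose that $n\to\infty$, $\delta\to0$, $n+\log\frac1\delta\ll\log\frac1\epsilon\ll s$ and $L\ge s^2\log s$. Then the optimum is $(2+o(1))\frac L{s^2}\log\frac1\epsilon$ for decoders that never give a wrong answer. For arbitrary decoders the constant lies between 1 and 2 (Theorem 3).

The lower bounds hold for all codes, linear or not.

Several ingredients come from earlier work. The zero-error code combines algebraic geometry secret sharing [10] with codes over local rings [13], at evaluation points spaced as in Bhargava's orderings [14]. The small-error code is a random superposition code in which lower layers protect higher ones, as in [15]; it is derandomized by Ahlswede's method [16]. The general converse uses correlated sampling [17] and is close in spirit to Marton's coupling [18] and to reverse hypercontractivity [19].

Section II sets up the problem. Section III treats zero error and Section IV treats general errors. Section V lists what remains open. The longer proofs are in the appendices.

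## II. Problem Formulation

### A. Codes of a Fixed Blocklength

We write $[L]=\{1,\dots,L\}$, $\log$ for the binary logarithm, and $\|\cdot\|$ for total variation distance.

Let $1\le s\le L$ and $n\ge1$. The sources $X_s,\dots,X_L$ are independent and uniform on $\{0,1\}^n$. The shares $W_1,\dots,W_L\in[M]$ are functions of the sources and of an independent finite key, whose size is not limited. The *share size* is $b=\log M$.

The code is an $(\epsilon,\delta)$ *code* if the following hold for every $s\le\alpha\le L$.

- For each $\mathcal U\subseteq[L]$ of size $\alpha$, a decoder that reads $W_{\mathcal U}$ returns $(X_s,\dots,X_\alpha)$ with probability at least $1-\epsilon$.
- For each $\mathcal A\subseteq[L]$ of size $\alpha-s$, the leakage $\|P_{X_\alpha W_{\mathcal A}}-P_{X_\alpha}P_{W_{\mathcal A}}\|$ is at most $\delta$.

The case $\epsilon=\delta=0$ is the model of [5] at blocklength $n$. A code is *safe* if each decoder always returns either the correct value or a failure symbol $\bot$. Let $b^*(\epsilon,\delta)$ be the least share size of an $(\epsilon,\delta)$ code, and let $b^\circ(\epsilon,\delta)$ be the least share size of a safe one. Put

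$$\rho=\frac L{s^2}+\log\frac Ls,\qquad \kappa=\log\frac1\epsilon\in[0,\infty].$$

Note that $\sum_{\alpha=s}^L1/\alpha\le\rho$.

### B. Entropy Bounds

Let $(I_1,\dots,I_L)$ be an independent uniform permutation of $[L]$, and define

$$Y_k=(I_k,W_{I_k}),\qquad d_k=H(W_{I_k}\mid I_k,Y_1,\dots,Y_{k-1}).$$

The sequence $(Y_k)$ is exchangeable, so $b\ge d_1\ge\dots\ge d_L\ge0$. The next lemma adapts the entropy arguments of [1] and [5, Section III] to codes with errors.

**Lemma 1.** *If $\epsilon,\delta\le1/100$, every $(\epsilon,\delta)$ code has $b\ge\max\{1,n\rho/32\}$.*

*Proof.* Decoding requires $M\ge2$, so $b\ge1$.

Let $t+2k\le L$. Suppose that a uniform $r$-bit string $Z$ has leakage at most $\delta$ to any $t$ shares and is decoded with error at most $\epsilon$ from any $t+k$. For disjoint sets $\mathcal A,\mathcal B,\mathcal B'$ of sizes $t,k,k$,

$$I(W_{\mathcal B};W_{\mathcal B'}|W_{\mathcal A})\ge H(Z|W_{\mathcal A})-H(Z|W_{\mathcal A\cup\mathcal B})-H(Z|W_{\mathcal A\cup\mathcal B'}).$$

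By Fano's inequality, each subtracted term is at most $r/10$. Also, $Z$ can be coupled to agree, with probability at least $1-\delta$, with a uniform string independent of $W_{\mathcal A}$. Fano's inequality therefore gives $H(Z|W_{\mathcal A})\ge9r/10$. Averaging over the three sets yields

$$\sum_{j=1}^k(d_{t+j}-d_{t+k+j})\ge r/2.\tag{1}$$

Assume that $L\ge4s$. Taking $k=s$ and $Z=X_{t+s}$ gives $d_{t+1}-d_{t+2s}\ge n/(2s)$. Summing over $t=0,2s,4s,\dots$ gives $b\ge nL/(8s^2)$.

Next take $t=0$ and $Z=(X_s,\dots,X_k)$ with $2s\le k\le L/2$. With $\bar d_k=\frac1k\sum_{j\le k}d_j$, inequality (1) gives $\bar d_k-\bar d_{2k}\ge n/8$. Summing over $k=2s,4s,8s,\dots$ gives $b\ge\frac n{24}\log\frac Ls$. The two bounds imply $n\rho\le32b$.

If $L<4s$, then $\rho\le16(L-s+1)/L$. Fano's inequality for the decoder that reads all shares gives $Lb\ge0.9\,n(L-s+1)$, which suffices. ∎

### C. Function Fields

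Let $\mathbb F=\mathbb F_{16}$. Consider a function field over $\mathbb F$ of genus $g$ with a rational place $P_\infty$. Let $\mathcal V_\tau$ be the space of functions whose only pole is at $P_\infty$, with order at most $\tau$. We use three known facts.

- **(F1)** A nonzero $f\in\mathcal V_\tau$ has at most $\tau$ zeros, counted with multiplicity [20].
- **(F2)** Initial segments of the Taylor expansions of $f\in\mathcal V_\tau$ at distinct rational places other than $P_\infty$ can be prescribed arbitrarily, provided their total length is at most $\tau-2g+1$. This follows from the Riemann–Roch theorem [20].
- **(F3)** For every $i\ge1$ there is a function field over $\mathbb F$ with genus at most $4^i$ and at least $3\cdot4^i$ rational places [21].

## III. Zero-Error Multilevel Secret Sharing

**Theorem 1.** *For all $1\le s\le L$ and $n\ge1$,*

$$b^*(0,0)=\Theta\Big(\frac Ls+n\rho\Big),$$

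*with absolute implied constants. Moreover, $b^*(0,0)\ge(L-s)^2/(2sL)$.*

### A. Converse

We fix the values of shares one at a time, always keeping an event of positive probability. Let $S_l$ be the set of values of $W_l$ that are still possible. There is one round for each integer $1\le k\le L/s$, and round $k$ starts with at most $(k-1)s$ shares fixed.

Let $Z$ be the first bit of $X_{ks}$. By secrecy, both values of $Z$ are possible at the start of round $k$. Keep fixing shares for as long as this can be done with both values remaining possible. Since $ks$ shares determine $Z$, the process stops with at most $ks-1$ shares fixed.

For each unfixed $l$, let $S_l^z\subseteq S_l$ contain the values compatible with $Z=z$. The sets $S_l^0$ and $S_l^1$ are disjoint, since otherwise we could continue. Hence $|S_l^0||S_l^1|\le|S_l|^2/4$. It follows that for some $z$, conditioning on $Z=z$ lowers $\sum_l\log|S_l|$ by at least $L-ks+1$. Fix one more share to a value in its set $S_l^z$. This forces $Z=z$ and ends the round.

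The sum $\sum_l\log|S_l|$ starts at no more than $Lb$ and stays nonnegative. Therefore

$$Lb\ge\sum_{1\le k\le L/s}(L-ks+1)\ge\frac{(L-s)^2}{2s}.$$

Together with Lemma 1, this proves the lower bounds. ∎

### B. Achievability

We work over a fixed field and let $O(L/s)$ encoders share each place, at points that differ by multiples of a formal parameter $\pi$. Separating these points costs $O(L/s)$ digits of precision. This cost is paid once for all layers.

**Places.** If $s\ge16$, let $h$ be the power of 4 with $s/16<h\le s/4$, and use (F3) with $4^i=h$. If $s<16$, let $h=1$ and use the rational function field. In both cases

$$2h+2g-1\le s,\tag{2}$$

and there are distinct rational places $P_\infty,P_1,\dots,P_h,Q_1,\dots,Q_h$. Fix a local parameter at each.

**Evaluation points.** Let $R=\mathbb F[[\pi]]$, with valuation $v$. Split the encoders into $h$ classes of size at most $m=\lceil L/h\rceil$, and number each class from 0. Label the elements of $\mathbb F$ by the sixteen hexadecimal digits. If the number of encoder $l$ has digits $e_0,e_1,\dots$, least significant first, put $\xi_l=\sum_ie_i\pi^{i+1}$. Within a class,

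$$\sum_{l'\ne l}v(\xi_l-\xi_{l'})\le\sum_{k\ge0}\frac{m-1}{16^k}\le2m.\tag{3}$$

An element $F\in\mathcal V_\tau\otimes R$ has an expansion $F_a(z)\in R[[z]]$ at $P_a$. For $l$ in class $a$, define $F(l)=F_a(\xi_l)\in R$. For distinct $l_1,\dots,l_k$ in class $a$, consider the divided difference

$$F[l_1,\dots,l_k]=\sum_{i}\frac{F(l_i)}{\prod_{j\ne i}(\xi_{l_i}-\xi_{l_j})}.\tag{4}$$

The divided difference of $z^r$ is the complete symmetric polynomial of degree $r-k+1$ in the points, and all points lie in $\pi R$. Thus (4) lies in $R$. Modulo $\pi$, it equals the coefficient of $z^{k-1}$ in the expansion of $F\bmod\pi$ at $P_a$.

**Layers.** Cut $\{s,\dots,L\}$ into consecutive blocks $\mathcal G_1,\dots,\mathcal G_J$ of size $h$, the last possibly shorter. Then $J\le L/h$. Put

$$\tau_j=s+(j-1)h-1,\qquad k_j=\tau_j-2g+1,$$

$$\ell_j=\min\{h,\lfloor k_j/|\mathcal G_j|\rfloor\},\qquad w_j=\lceil n/(4\ell_j)\rceil.$$

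By (2), $k_j\ge h$, so $\ell_j\ge1$. Also $k_j\ge\alpha/3$ for $\alpha\in\mathcal G_j$. Indeed, $g,h\le s/4$ when $s\ge16$, and $k_j=\alpha$ when $s<16$.

Let $B=\sum_jw_j+2m$. Of the positions $0,\dots,B-1$, the first $w_1$ form layer 1, the next $w_2$ form layer 2, and so on. Set $\tau(e)=\tau_j$ for $e$ in layer $j$, and $\tau(e)=\tau_J$ for the last $2m$ positions. Define

$$\Lambda=\Big\{F=\sum_{e<B}\pi^ef_e:\ f_e\in\mathcal V_{\tau(e)}\Big\}.$$

Suppose that $\alpha$ is the $i$-th element of $\mathcal G_j$. Let $\sigma_\alpha(F)\in\mathbb F^{w_j\ell_j}$ list the first $\ell_j$ Taylor coefficients at $Q_i$ of each $f_e$ in layer $j$. Since $|\mathcal G_j|\ell_j\le k_j$, the linear map $(\sigma_s,\dots,\sigma_L)$ is onto by (F2).

**Encoding.** Pad each $X_\alpha$ with uniform key bits to an element of $\mathbb F^{w_j\ell_j}$. Choose $F\in\Lambda$ uniformly, subject to $\sigma_\alpha(F)$ being the padded source for every $\alpha$. Then $F$ is uniform on $\Lambda$. The shares are

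$$W_l=F(l)\bmod\pi^B.$$

**Decoding.** Let $|\mathcal U|=\alpha\in\mathcal G_j$. By linearity, it suffices to show that $W_{\mathcal U}=0$ forces $f_e=0$ throughout layers $1,\dots,j$.

Suppose that the first nonzero $f_e$ lies in one of these layers, and let $G=\pi^{-e}F$. Then $G(l)\equiv0\pmod{\pi^{2m+1}}$ for all $l\in\mathcal U$. By (3), every divided difference of $G$ over members of $\mathcal U$ in one class vanishes modulo $\pi$. So the order of $f_e$ at $P_a$ is at least the number of members of $\mathcal U$ in class $a$. Thus $f_e$ has at least $\alpha>\tau_j$ zeros, contradicting (F1).

**Secrecy.** Let $\alpha$ be the $i$-th element of $\mathcal G_j$, and let $|\mathcal A|=t=\alpha-s$. Then $t\le jh-1$, so (2) gives $t+\ell_j\le k_j$. Order the members of $\mathcal A$ within each class. Consider the $R$-linear map

$$\mathcal V_{\tau_j}\otimes R\to R^{t}\times R^{\ell_j}$$

that lists the divided differences over all initial segments of these orders, followed by the first $\ell_j$ Taylor coefficients at $Q_i$. It is onto modulo $\pi$ by (F2), and hence onto by Nakayama's lemma.

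For any $y\in\mathbb F^{\ell_j}$, let $G$ be a preimage of $(0,y)$. By Newton's interpolation formula, $G(l)=0$ for all $l\in\mathcal A$. Let $e$ lie in layer $j$. Since $\tau(\cdot)$ is nondecreasing, $\pi^eG\bmod\pi^B$ belongs to $\Lambda$. Its shares on $\mathcal A$ are zero, and its image under $\sigma_\alpha$ is $y$ in position $e$ and zero elsewhere. Hence $\sigma_\alpha$ is onto even when restricted to the kernel of $F\mapsto W_{\mathcal A}$. As $F$ is uniform, $\sigma_\alpha(F)$ is independent of $W_{\mathcal A}$.

**Size.** We have $1/\ell_j\le1/h+6\sum_{\alpha\in\mathcal G_j}1/\alpha$. Therefore

$$b=4B\le8m+4J+n\Big(\frac Jh+6\sum_{\alpha=s}^L\frac1\alpha\Big)=O\Big(\frac Ls+n\rho\Big).$$

This completes the proof of Theorem 1. ∎

*Remark 1.* By Theorem 1, $b^*(0,0)/n=\Theta(\rho+L/(sn))$. A blocklength of order $L/(s\rho)$ is therefore necessary and sufficient to come within a constant factor of the long-block rate. When $L\ge s^2\log s$, this blocklength has order $s$.

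## IV. The General $(\epsilon,\delta)$ Problem

### A. The Order of the Share Size

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all $1\le s\le L$, $n\ge1$ and $0\le\epsilon\le\delta\le1/100$,*

$$c\,\Gamma\le b^*(\epsilon,\delta)\le b^\circ(\epsilon,\delta)\le C\,\Gamma,\qquad\text{where}\quad\Gamma=1+n\rho+\frac L{s^2}\min\{s,\kappa\}.$$

*The lower bound holds for all $\epsilon,\delta\le1/100$.*

*Proof.* See Appendices A and B. ∎

In the term $L/s^2$, the sources behave as if they were $\log(1/\epsilon)$ bits longer. This penalty stops growing at $\epsilon=2^{-s}$, where zero error and perfect secrecy become available at the same order of cost.

**Corollary 2.1.** *Let $L\ge100$ and $s=\lceil\sqrt L\rceil$.*

1. *For $n=1$ and any $\delta\le1/100$, $b^*(0,\delta)=\Theta(\sqrt L)$.*
2. *For $n=1$, $b^*(1/L,1/L)=\Theta(\log L)$.*
3. *For $n\ge\sqrt L$, $b^*(0,0)/n=\Theta(\log L)$.*

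*Proof.* Here $L/s^2=\Theta(1)$ and $\rho=\Theta(\log L)$. Apply Theorem 2. ∎

*Remark 2.* The lower bounds also apply to the sliding secure SMDC problem of [5], since its additional sources $X_1,\dots,X_{s-1}$ can be counted as part of the key.

### B. The Leading Constant

**Theorem 3.** *Consider a sequence of parameters along which*

$$n\to\infty,\quad\delta\to0,\quad n+\log\frac1\delta=o(\kappa),\quad\kappa=o(s),\quad L\ge s^2\log s.$$

*Then*

$$b^\circ(\epsilon,\delta)=(2+o(1))\frac{\kappa L}{s^2}\qquad\text{and}\qquad(1-o(1))\frac{\kappa L}{s^2}\le b^*(\epsilon,\delta)\le b^\circ(\epsilon,\delta).$$

*Proof.* See Appendices A and B. ∎

## V. Conclusion

For uniform sources of equal length and $\epsilon\le\delta\le1/100$, we have determined the share size of multilevel secret sharing up to absolute constant factors. Reliability contributes a term that is invisible in the rate region and can dominate the others.

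Three questions remain open. First, we do not know whether a small decoding error reduces the order of the share size when secrecy must be perfect. Second, Theorem 3 leaves a factor of two for decoders that can be wrong without noticing. Third, we have not found the leading constant at zero error.

## Appendix A: Achievability Proof of Theorems 2 and 3

Each layer of the following code discards a fraction of the symbols that an encoder may output. The fraction can be tiny, so a layer can cost much less than one bit.

**Lemma 2.** *Let $0<\epsilon\le\delta<1$, let $T\ge3$ be an integer, and put*

$$\omega=\max\Big\{1+\frac{\kappa+3}{\binom{T-1}2},\ n+2\log\frac1\delta+5\Big\}.$$

*Then $b^\circ(\epsilon,\delta)\le(T^2+T)\,\omega L/s^2+O(Tn\rho+T+\kappa/s)$, with an absolute implied constant.*

*Proof.* **Parameters.** Let $h=s/T$, $J=\lceil L/h\rceil$ and $\tau_j=jh$. Assign source $\alpha$ to layer $j(\alpha)=\lceil(\alpha-s)/h\rceil+1$, so that

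$$\alpha-s+h\le\tau_{j(\alpha)}<\alpha-s+2h.\tag{5}$$

Let $\mathcal G_j$ be the set of sources in layer $j$, and put $\gamma_j=\omega/h+n|\mathcal G_j|/\tau_j$. Define

$$M_J=J,\qquad M_{j-1}=\lceil2^{\gamma_j}M_j\rceil,\qquad c_j=\log\frac{M_{j-1}}{M_j},\qquad q_j=\lceil\tau_jc_j\rceil.$$

Then $\gamma_j\le c_j\le\gamma_j+\log(1+1/J)$ and $q_j\ge n|\mathcal G_j|$. By (5), $\tau_{j(\alpha)}\ge\alpha/T$. Hence

$$\log M_0\le(T^2+T)\frac{\omega L}{s^2}+Tn\rho+\log J+2.\tag{6}$$

**Encoding.** Let $U_j\in\{0,1\}^{q_j}$ consist of the sources in $\mathcal G_j$, padded with uniform key bits. Regard $(U_1,\dots,U_J)$ as a leaf of a tree of depth $J$.

The random codebook assigns a set $S_l(u)$ to each encoder $l$ and each node $u$. The root receives $[M_0]$. A node at depth $j$ receives a uniform $M_j$-subset of its parent's set, with all choices made independently. The shares $W_l$ are drawn independently and uniformly from the sets $S_l(U_1,\dots,U_J)$.

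**Decoding.** Let $|\mathcal U|=\alpha$ and $j=j(\alpha)$. Call a node $u$ *consistent* if $W_l\in S_l(u)$ for all $l\in\mathcal U$. If all consistent leaves agree in their first $j$ labels, the decoder reads the sources from those labels. Otherwise it returns $\bot$. The true leaf is consistent, so this decoder is safe.

Let $e=j+T-3$. By (5), $\alpha-\tau_r>(e-r+1)h$ for every $r\le e$. In particular $e\le J$, and

$$\alpha c_r-q_r\ge(e-r+1)(\omega-1).$$

If decoding fails, some consistent node at depth $e$ leaves the true path at a layer $i\le j$. For a given $i$ there are at most $2^{q_i+\dots+q_e}$ such nodes. Each is consistent with probability $2^{-\alpha(c_i+\dots+c_e)}$. Averaged over the codebook, the failure probability is therefore at most

$$\sum_{i\le j}2^{-(\omega-1)\binom{e-i+2}2}\le2\cdot2^{-(\omega-1)\binom{T-1}2}\le\epsilon/4.$$

**Secrecy.** Let $|\mathcal A|=t=\alpha-s$ and $j=j(\alpha)$. Condition on $U_1,\dots,U_{j-1}$, which are independent of $X_\alpha$. Let $P_x$ be the law of $W_{\mathcal A}$ given $X_\alpha=x$. Let $Q$ be uniform on $\prod_{l\in\mathcal A}S_l(U_1,\dots,U_{j-1})$. If $u,u'$ are independent leaves drawn under this conditioning, then

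$$1+\chi^2(P_x\|Q)=\mathbb E_{u,u'}\prod_{l\in\mathcal A}\frac{M_{j-1}\,|S_l(u)\cap S_l(u')|}{M_J^2}.$$

If the last common layer of $u$ and $u'$ is $r\ge j-1$, the product has mean $2^{t(c_j+\dots+c_r)}$ over the codebook. The two leaves agree through a layer $r\ge j$ with probability $2^{n-q_j-\dots-q_r}$. By (5), $q_r-tc_r\ge\omega$ for $r\ge j$. Thus

$$\mathbb E\,\chi^2(P_x\|Q)\le\sum_{k\ge1}2^{n-k\omega}\le\delta^2/16.$$

So $\mathbb E\|P_x-Q\|\le\delta/8$. Since $Q$ does not depend on $x$, the expected leakage is at most $\delta/4$.

**Derandomization.** Draw $N=\lceil2(L+1)/\epsilon\rceil$ independent codebooks. There are at most $2^{L+1}$ requirements. Each concerns a quantity in $[0,1]$ whose mean is at most a quarter of its allowance, and each allowance is at least $\epsilon$. By the Chernoff bound, the average over the $N$ codebooks exceeds the allowance with probability at most $\exp(-N\epsilon/2)<2^{-L-1}$. So some list of $N$ codebooks meets all requirements on average.

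The encoders use the key to select a uniform codebook from this list. To announce the selection, they append the symbols of a length-$L$ code with $N$ words, any two of which agree in fewer than $s$ places. A greedy construction gives such a code over an alphabet of size $a=\lceil N^{1/s}\mathrm eL/s\rceil$, because each chosen word excludes at most $\binom Lsa^{L-s}\le a^L/N$ words.

Every decoder learns the selection. The leakage is at most $\delta$ even if the eavesdropper learns it too. Adding $\log a=O(1+\log(L/s)+\kappa/s)$ to (6) proves the lemma. ∎

*Upper bound in Theorem 2.* If $\kappa\ge s$, use the code of Theorem 1. Otherwise take $T=3$ in Lemma 2. Since $\epsilon\le\delta$, we have $\omega=O(n+\kappa)$, and the bound is $O(\Gamma)$. ∎

*Upper bound in Theorem 3.* Fix $T$. The hypotheses give $\omega=(1+o(1))\kappa/\binom{T-1}2$ and $\rho\le3L/s^2$. Hence

$$\limsup\frac{s^2b^\circ}{\kappa L}\le\frac{2(T^2+T)}{(T-1)(T-2)}.$$

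Let $T\to\infty$. ∎

## Appendix B: Converse Proof of Theorems 2 and 3

The argument of Section III-A conditions on rare events, on which a code with errors guarantees nothing. We instead couple encodings of different secrets and show the decoder only the shares on which two of them agree. If the entropies $d_k$ fall slowly, this selection barely changes the law of the decoder's input, so the error cannot be very small.

**Lemma 3.** *Consider an $(\epsilon,\delta)$ code with $0<\epsilon<1$. Let $t\ge0$, $N>s$ and $1\le u\le n$ be integers with $m=L-t>N$. Put*

$$\Delta=\Big(\sum_{k=1}^N(d_{t+1}-d_{t+k})+u+1\Big)\ln2+\frac{2N^2}{m-N}.$$

*Then*

$$\Delta\ge\beta\Big(1-2^{-u}-\delta-\frac{\sqrt{8N\Delta}}{N-s}\Big)\ln\frac1\epsilon,$$

*where $\beta=1/2$ in general and $\beta=1$ for a safe code.*

*Proof.* Information quantities other than $d_k$ are in nats. Let $V=(Y_1,\dots,Y_t)$, and let $Z$ be the first $u$ bits of $X_{t+s}$. Let $Z'$ be a conditionally independent copy of $Z$ given $V$. Secrecy gives

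$$\Pr(Z=Z')=\mathbb E\sum_zP(z|V)^2\le2^{-u}+\delta.\tag{7}$$

**Step 1: The coupling.** Given $V$, we build for each possible value $z$ of $Z$ a sequence, called *copy $z$*. Its law is that of $(Y_{t+1},\dots,Y_{t+N})$ given $V$ and $Z=z$.

At step $k$, let $\nu_{k,z}$ be the conditional law of the next term of copy $z$ given its earlier terms. Draw fresh independent uniform points $(y,v)$ in $([L]\times[M])\times[0,1]$, common to all copies. Copy $z$ takes $y$ from the first point with $v\le\nu_{k,z}(y)$. Given $V$, this construction is independent of $(Z,Z')$.

Copy $Z$ has the correct joint law with $(V,Z)$, so we identify it with $(Y_{t+1},\dots,Y_{t+N})$. Let $\Xi$ denote the tuple of all sources and shares. We realize the coupling by first drawing $\Xi$, the true sequence and $Z'$. The rest of step $k$ is then generated from its conditional law given $V,Z,Z'$, the earlier steps and $Y_{t+k}$. Consequently, given $\Xi$ and everything before step $k$, the law $\theta_k$ of $Y_{t+k}$ is uniform on the pairs $(i,W_i)$ that have not yet appeared in the true sequence.

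Call step $k$ *matched* if copies $Z$ and $Z'$ take the same point. Write $\nu=\nu_{k,Z}$ and $\nu'=\nu_{k,Z'}$. Given the past and $Y_{t+k}=y$, the step is matched with probability $\lambda a(y)$, where

$$\lambda=\frac1{1+\|\nu-\nu'\|},\qquad a(y)=\min\Big\{1,\frac{\nu'(y)}{\nu(y)}\Big\}.$$

Averaged over $y\sim\nu$, it is unmatched with probability at most $2\|\nu-\nu'\|$.

**Step 2: Most steps are matched.** Let $\mu$ be the law of $Y_{t+1}$ given $V$. By exchangeability and the chain rule,

$$\begin{aligned}\Delta_0&:=\sum_{k=1}^N\mathbb E\,D(\nu_{k,Z}\|\mu)\\&=\sum_{k=1}^N\Big[\ln\frac m{m-k+1}+(d_{t+1}-d_{t+k})\ln2\Big]+I(Z;Y_{t+1},\dots,Y_{t+N}|V)\\&\le\Delta-\frac{N^2}{m-N}-\ln2.\end{aligned}\tag{8}$$

By the triangle, Pinsker and Cauchy–Schwarz inequalities, the expected number of unmatched steps is at most

$$4\sum_k\mathbb E\|\nu_{k,Z}-\mu\|\le\sqrt{8N\Delta}.$$

So there are fewer than $s$ matched steps with probability at most $\sqrt{8N\Delta}/(N-s)$.

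**Step 3: The matched shares confuse the decoder.** Keep a list of the values taken at matched steps, stopping when it has length $s$. Call a list of $s$ pairs *bad* if its indices are distinct and the decoder, given $V$ and the list, fails to return $Z$. Let $p$ be the probability that our final list has length $s$ and is bad.

If the list has length $s$ and $Z\ne Z'$, the decoder's input is compatible with both $Z$ and $Z'$. A safe decoder must return $\bot$. Any decoder fails for at least one of the two values, and the construction is symmetric in them. By (7) and Step 2,

$$p\ge\beta\Big(1-2^{-u}-\delta-\frac{\sqrt{8N\Delta}}{N-s}\Big).\tag{9}$$

**Step 4: Change of measure.** Let $\theta$ be uniform on the $m$ pairs $(i,W_i)$ outside $V$. For a list $\mathbf y$ of length at most $s$, consider extending it to length $s$ by independent samples from $\theta$. Let $\Pi(\mathbf y)$ be $\epsilon$ plus the probability that the extension is bad, given $\Xi$ and $V$.

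Let $\Phi_k$ be the value of $\ln\Pi$ on our list after $k$ steps. The error guarantee gives $\mathbb E\,\Pi(\emptyset)\le2\epsilon$, so $\mathbb E\Phi_0\le\ln(2\epsilon)$. Always $\Phi_N\ge\ln\epsilon$, and $\Phi_N\ge0$ when the final list is bad. Hence

$$p\ln\frac1\epsilon\le\ln2+\sum_{k=1}^N\mathbb E(\Phi_k-\Phi_{k-1}).\tag{10}$$

Condition on $\Xi$ and everything before step $k$, and suppose that the current list $\mathbf y$ is shorter than $s$. The function $x(y)=\Pi(\mathbf y,y)/\Pi(\mathbf y)$ has mean 1 under $\theta$. Since $\theta_k\le\frac m{m-N}\theta$, its mean under $\theta_k$ is at most $1+\frac N{m-N}$.

Let $\phi(a)=a\ln a-a+1\ge0$. The inequality $a\ln x\le\phi(a)+x-1$ bounds the conditional mean of $\Phi_k-\Phi_{k-1}$:

$$\lambda\sum_y\theta_k(y)a(y)\ln x(y)\le\sum_y\theta_k(y)\phi(a(y))+\frac N{m-N}.$$

The bound also holds when the list is already full, since the increment is then zero. Averaging over $\Xi$ replaces $\theta_k$ by $\nu$. The sum on the right becomes $\sum_y\psi(\nu(y),\nu'(y))$, with $\psi$ as in Appendix C.

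Now condition on $V$ and the earlier terms of all copies, but not on $(Z,Z')$. Then $\nu$ and $\nu'$ are independent and identically distributed, with some mean $\bar\nu$. By Lemma 4,

$$\mathbb E\sum_y\psi(\nu(y),\nu'(y))\le\mathbb E\,D(\nu\|\bar\nu)\le\mathbb E\,D(\nu\|\mu).$$

Substituting into (10) and using (8) gives

$$p\ln\frac1\epsilon\le\ln2+\Delta_0+\frac{N^2}{m-N}\le\Delta.$$

Together with (9), this proves the lemma. ∎

It remains to choose $t$. Let $0<\eta<1$ and suppose that $N\le\eta L/2$. For each $k\le N$, the sum of $d_{t+1}-d_{t+k}$ over $0\le t\le(1-\eta)L$ is at most $(k-1)b$. So some $t$ in this range satisfies

$$\Delta\le\frac{N^2b\ln2}{2(1-\eta)L}+(u+1)\ln2+\frac{4N^2}{\eta L}.\tag{11}$$

*Lower bound in Theorem 2.* By Lemma 1, it suffices to show that $b=\Omega(\frac L{s^2}\min\{s,\kappa\})$. If $L<8s$, this follows from $b\ge1$.

Otherwise take $\eta=1/2$, $N=2s$ and $u=1$. If $\epsilon=0$, regard the code as having error at most $2^{-s}$. Lemma 1 gives $b\ge1$ and $b\ge L/(32s^2)$, so (11) implies $\Delta\le100s^2b/L$.

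If $\Delta<s/256$, the last fraction in Lemma 3 is less than $1/4$, and the lemma gives $\Delta\ge0.12\ln(1/\epsilon)$. In either case $\Delta\ge\min\{s,\kappa\}/256$, as required. ∎

*Lower bounds in Theorem 3.* Fix $\eta$ and $u$, and let $N=\lceil(1+\eta)s\rceil$. Eventually $u\le n$ and $N\le\eta L/2$, and also $N^2/L\to0$. We may assume that $b\le3\kappa L/s^2$. Then $\Delta=O(\kappa)=o(s)$ by (11), so the last fraction in Lemma 3 tends to zero. Since $\kappa\to\infty$, Lemma 3 and (11) give

$$\liminf\frac{s^2b}{\kappa L}\ge2\beta\,\frac{(1-\eta)(1-2^{-u})}{(1+\eta)^2}.$$

Let $\eta\to0$ and $u\to\infty$. ∎

## Appendix C: An Inequality for Two Independent Copies

For $x,x'\ge0$, define $\psi(x,x')=x'\ln(x'/x)-x'+x$ if $x'<x$, and $\psi(x,x')=0$ otherwise. We use the convention $0\ln0=0$.

**Lemma 4.** *Let $f,f'$ be independent, identically distributed nonnegative random variables with finitely many values and mean $\bar f$. Then*

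$$\mathbb E\,\psi(f,f')\le\mathbb E\,[f\ln(f/\bar f)].$$

*Proof.* We may assume that $\bar f>0$. Put

$$A(v)=\mathbb E(v-f)^+,\qquad G(v)=\Pr(f>v).$$

Let $C(v)=A(v)$ for $v\le\bar f$, and $C(v)=\mathbb E(f-v)^+$ for $v>\bar f$. For $x'<x$ we have $\psi(x,x')=\int_{x'}^x(v-x')\,dv/v$. This identity and Taylor's formula for $x\ln x$ at $\bar f$ give

$$\mathbb E\,\psi(f,f')=\int_0^\infty\frac{A(v)G(v)}v\,dv,\qquad\mathbb E\,[f\ln(f/\bar f)]=\int_0^\infty\frac{C(v)}v\,dv.$$

Without the weight $1/v$, both integrals equal $\operatorname{Var}(f)/2$.

We claim that $\int_0^w(C-AG)\,dv\ge0$ for every $w>0$. For $w\le\bar f$ this holds pointwise. For $w>\bar f$ we have $A(v)\ge v-w$, and hence

$$\int_w^\infty AG\,dv\ge\int_w^\infty(v-w)G(v)\,dv=\tfrac12\,\mathbb E\big[((f-w)^+)^2\big]=\int_w^\infty C\,dv.$$

Since the total integrals agree, the claim follows. Multiplying it by $w^{-2}$ and integrating over $w>0$ proves the lemma. ∎
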